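# QUIET FREQUENCIES SET THE COMPLEXITY OF NONCONVEX OPTIMIZATION: MINIMAX BOUNDS FOR EVERY TEMPORAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for stochastic gradient methods under dependent noise scale with a long-run variance or a mixing time. For smooth nonconvex objectives with additive gradient noise, we show that the complexity of the problem follows a different law. For every positive definite temporal covariance, stationary or not, we bound the minimax query complexity from above and below by one explicit count of time intervals. The two conditions differ by universal constants and one logarithmic factor. For stationary noise with a Muckenhoupt spectral density, the logarithm disappears and the complexity is of order $B_0+(L\Delta/\epsilon^2)B_\star$. Here $1/B_0$ measures the widest frequency band around zero with noise power at most $\epsilon^2$, and $1/B_\star$ measures the widest such band anywhere in the spectrum. Ordinary momentum needs order $(L\Delta/\epsilon^2)B_0$ queries or more. Consequently, polynomial linear filters admit the $T^{-1/2}$ squared-gradient rate exactly when their exponent satisfies $a\ge3/4$, well inside the long-memory range. The leading noise constant is the minimum of the spectral density. A spectral zero permits faster rates, such as $T^{-3/4}$ for a two-term moving average.

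## 1 INTRODUCTION

Gradient errors can be correlated because data arrive in order, because measurements drift, or because a privacy mechanism correlates them deliberately (Koloskova et al., 2023). Standard methods average consecutive gradients, so their performance depends on the low-frequency part of the noise. This describes those methods, but leaves open how hard the problem is. Given the temporal covariance of the errors, how many gradient queries does the best algorithm need to find an approximately stationary point?

Our starting point is Anonymous (2026), who proves a $T^{-1/2}$ squared-gradient rate for stochastic gradient descent with momentum (SGDM) under additive causal noise. The noise scale in that analysis is the long-run variance. For the filter
$$\xi_t=\sum_{j\ge0}(j+1)^{-a}\zeta_{t-j}\tag{1}$$
with centered iid unit-variance innovations, the result covers $a>3/2$. That paper shows that its martingale–coboundary decomposition fails at this boundary, and notes that the failure does not prove optimization impossible. We determine the boundary for optimization itself.

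For Markovian data with mixing time $\tau$, the standard guarantees have leading term $\widetilde O(\tau L\Delta\sigma^2\epsilon^{-4})$ (Dorfman & Levy, 2022; Even, 2023; Beznosikov et al., 2023). Lower bounds exhibiting a mixing-time or long-run-variance factor are known for convex problems that reduce to estimating a mean (Beznosikov et al., 2023; Kim, 2026). In the nonconvex iid setting, Arjevani et al. (2023) show that the number of descent steps and the cost of mean estimation multiply. Their oracle moves its noise in response to the query, so their construction does not apply to a prescribed additive process.

**Contributions.** We show that mean estimation has to be paid for only once, and we identify the cost of each later step.

**Main result: upper and lower bounds for every covariance.** Theorems 2.1 and 2.2 express the number of achievable descent steps through the number of time intervals on which some *signed* average of the noise is small. No stationarity, mixing or decay of correlations is assumed. The lower bound covers all randomized algorithms.

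**Extension 1: a spectral formula without logarithms.** Theorem 3.1 determines the complexity up to constants for Muckenhoupt spectral densities. This class includes ARMA processes and all spectra with finitely many power-law zeros and integrable poles. Section 4 derives the threshold $a=3/4$ for (1).

**Extension 2: a separation from momentum.** Proposition 5.1 shows that ordinary SGDM pays the zero-frequency cost at every step. It is therefore polynomially suboptimal for (1) with $1/2<a<1$, and also for some one-dependent noise.

**Complementary algorithmic approaches.** Switching between a target and a reference to reject drift goes back to Dicke (1946). Randomized query points remove dependent noise in derivative-free optimization (Akhavan et al., 2020). The closest result of this kind is by Prokhorov et al. (2026), who replace $d\tau$ by $d+\tau$ for strongly convex problems. Variance reduction also uses a reference point (Johnson & Zhang, 2013; Fang et al., 2018), but evaluates two gradients under the same noise realization. Our model allows one.

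Table 1: Representative nonconvex results with one gradient per time step, at fixed confidence.

| Result | Algorithm / noise | Conclusion |
|---|---|---|
| Arjevani et al. (2023) | All algorithms; iid, state-dependent | $\Omega(L\Delta\sigma^2\epsilon^{-4})$ queries |
| Even (2023); Beznosikov et al. (2023) | SGD or batching; Markovian | Leading term $\widetilde O(\tau L\Delta\sigma^2\epsilon^{-4})$ |
| Anonymous (2026) | SGDM; additive causal | Rate $T^{-1/2}$, covering (1) for $a>3/2$ |
| Theorems 2.1–2.2 | All algorithms; additive, any covariance | Conditions matching up to a logarithm |
| Theorem 3.1 | All algorithms; Muckenhoupt spectrum | $\Theta(B_0+L\Delta\epsilon^{-2}B_\star)$ queries |

## 2 SETTING AND MINIMAX BOUNDS FOR EVERY COVARIANCE

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and satisfy $F(0)-\inf F\le\Delta$. At time $t$, an algorithm chooses $X_t$ from its random seed and the earlier responses. It observes only
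$$g_t=\nabla F(X_t)+\xi_t .$$
After $T$ queries it returns $X_{T+1}$. The noise is centered, independent of the seed and unaffected by the queries. Its temporal covariance is $\Gamma_{st}=\mathbb E\langle\xi_s,\xi_t\rangle$. We assume that each leading block $\Gamma_T$ is positive definite, with smallest eigenvalue $\lambda_T$.

Write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. For finitely many deterministic real weights $c$, put
$$\|c\|_\Gamma=(c^\top\Gamma c)^{1/2}=\Big\|\sum_tc_t\xi_t\Big\|_2 .$$
Fix $\delta\in(0,1/2]$. The minimax complexity $T^\star$ is the least $T$ for which an algorithm knowing $\Gamma,L,\Delta$ achieves
$$\Pr\{\|\nabla F(X_{T+1})\|>\epsilon\}\le\delta$$
in every dimension, for every such $F$ and every noise law with covariance $\Gamma$.

Two estimation problems determine $T^\star$. The **calibration time** is the number of observations needed to estimate a constant to accuracy $\eta$:
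$$N(\eta)=\min\Big\{t:\ \text{some }c\in\mathbb R^t\text{ has }\sum_uc_u=1,\ \|c\|_\Gamma\le\eta\Big\}.$$
An integer interval $I=(s,t]$ is **$\eta$-quiet** if some $c\in\mathbb R^t$ has
$$\sum_{u\in I}|c_u|=1,\qquad\|c\|_\Gamma\le\eta.\tag{2}$$
The weights before $I$ are unrestricted, so they may predict the noise in $I$ from its past. If they can be taken to vanish, we call $I$ **locally $\eta$-quiet**.

Set $Q_T(\eta)=0$ if $N(\eta)>T$. Otherwise, let $Q_T(\eta)$ be one plus the largest number of disjoint $\eta$-quiet intervals in $(N(\eta),T]$.

**Theorem 2.1** (Upper bound). *Let $n=\lceil128L\Delta/\epsilon^2\rceil$ and $\eta=\epsilon\sqrt\delta/70$. Then*
$$\boxed{\,Q_T(\eta)\ge n\Big\{1+\log\Big(1+\frac{49\eta^2T}{n\lambda_T}\Big)\Big\}\quad\Longrightarrow\quad T^\star\le T.\,}\tag{3}$$
*The conclusion also holds whenever $N(\eta)\le T$ and $(N(\eta),T]$ contains $n-1$ disjoint locally $\eta$-quiet intervals.*

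The same count limits every algorithm.

**Theorem 2.2** (Lower bound). *There are universal constants $c_0,C_0>0$ such that, for $\epsilon^2\le c_0L\Delta$,*
$$\boxed{\,Q_T(C_0\epsilon\sqrt\delta)\le c_0\frac{L\Delta}{\epsilon^2}\quad\Longrightarrow\quad T^\star>T.\,}\tag{4}$$
*For $\delta=1/2$, the noise in the hard instance is Gaussian.*

The factor in braces in (3) is $O(\log T)$ whenever $\eta^2/\lambda_T$ is polynomially bounded in $T$. One consequence needs only a marginal variance bound.

**Corollary 2.3** (Dependence is at most an additive cost). *If $\Gamma_{tt}\le\sigma^2$ for all $t$, then, with $n,\eta$ as in Theorem 2.1,*
$$T^\star\le N(\eta)+n\lceil\sigma^2/\eta^2\rceil.$$

*Proof.* On an interval of length $B$, independent symmetric weights $\pm1/B$ give $\mathbb E\|c\|_\Gamma^2\le\sigma^2/B$. Hence every interval of length $\lceil\sigma^2/\eta^2\rceil$ is locally $\eta$-quiet. ∎

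**Why signed weights suffice.** The algorithm first estimates the gradient at a reference point. To measure a new gradient, it queries the new point when $c_u>0$ and the reference point otherwise. The weighted response then contains a constant multiple of the new gradient, even if the weights sum to zero.

Weights on the past also bring in earlier gradients, which are known only approximately. If their uncertainty spoils an interval, spending that interval at the reference point multiplies an information determinant by at least four. This can happen only logarithmically often per step on average. Appendix A gives the proof.

**Why nonlinear algorithms gain no more.** Appendix B constructs an objective that reveals hidden directions one at a time. The next direction changes the gradient by only $O(\epsilon)$ until a query is well aligned with it. In high dimension, such a signal cannot be learned on an interval that is not quiet.

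**Higher moments and martingale noise.** Every estimation error is a deterministic linear combination of the noise. Suppose $\|\sum c_t\xi_t\|_p\le H_p\|c\|_\Gamma$ for all $c$. Lemma A.1 then permits $\eta=\epsilon\delta^{1/p}/(70H_p)$ in Theorem 2.1. This covers scalar linear filters of iid $L^p$ innovations, by the Hilbert-space moment inequality $\|\sum Y_k\|_p^2\le C_p\sum\|Y_k\|_p^2$ for martingale differences (Pinelis, 1994). Gaussian noise has $H_p\le\sqrt p$, which permits $\eta\asymp\epsilon/\sqrt{\log(1/\delta)}$.

One may also add state-dependent martingale differences with second moments at most $\sigma_0^2$. Weighted noise sums then have $L^2$ norm at most $\sqrt2\|c\|_{\Gamma+\sigma_0^2\mathrm{Id}}$, and independent white noise is a special case. Both theorems therefore hold for this larger class with $\Gamma+\sigma_0^2\mathrm{Id}$ in place of $\Gamma$, after dividing $\eta$ by $\sqrt2$ in Theorem 2.1.

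## 3 STATIONARY NOISE: THE QUIETEST BAND

Suppose now that $\Gamma_{st}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(s-t)\omega}f(\omega)\,d\omega$. For positive integers $B$, define the noise power in a band around $\omega$, and the associated inverse bandwidths:
$$P(\omega,B)=\frac1{2\pi}\int_{\omega-\pi/B}^{\omega+\pi/B}f,\qquad B_\omega(\eta)=\min\{B:P(\omega,B)\le\eta^2\},\qquad B_\star(\eta)=\min_\omega B_\omega(\eta).$$
Write $\langle h\rangle_J$ for the average of $h$ over an arc $J$ of the circle. We use the Muckenhoupt $A_\infty$ condition in the form of Hruščev (1984):
$$\langle f\rangle_J\le M\exp\langle\log f\rangle_J\quad\text{for every arc }J.\tag{5}$$
It allows both zeros and poles.

**Theorem 3.1** (Spectral formula). *Under (5), for all $\epsilon^2\le c_0L\Delta$ and $\delta\in(0,1/2]$,*
$$\boxed{\,T^\star\asymp B_0(\epsilon\sqrt\delta)+\frac{L\Delta}{\epsilon^2}\,B_\star(\epsilon\sqrt\delta).\,}\tag{6}$$
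*The constants depend only on $M$.*

The first term is the cost of one gradient estimate. The second is the noiseless complexity times the cost of a measurement in the quietest band. Appendix C shows that under (5), access to the entire past shortens a quiet interval by at most a constant factor.

The coefficient of $\epsilon^{-4}$ can be identified without (5). Put $f_{\min}=\operatorname{ess\,inf}f$.

**Corollary 3.2** (The leading noise constant). *Let $f$ be any spectral density with $N(\eta)=o(\eta^{-4})$ as $\eta\to0$. For fixed $L,\Delta,\delta$ and universal constants $c,C>0$,*
$$c\,\frac{L\Delta f_{\min}}{\delta}\le\liminf_{\epsilon\to0}\epsilon^4T^\star\le\limsup_{\epsilon\to0}\epsilon^4T^\star\le C\,\frac{L\Delta f_{\min}}{\delta}.$$

For AR(1) noise with variance $\sigma^2$ and correlation $\rho\in[0,1)$, the long-run variance is $f(0)=\sigma^2(1+\rho)/(1-\rho)$, whereas $f_{\min}=\sigma^2(1-\rho)/(1+\rho)$. Strong positive correlation thus makes the problem asymptotically easier than independent noise of the same variance.

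## 4 LONG MEMORY AND SPECTRAL ZEROS

Fix $L,\Delta,\delta$. The minimax rate is the order of the smallest $\epsilon^2$ attainable with $T$ queries.

**Corollary 4.1** (Power-law spectra). *Suppose $f(\omega)\asymp\prod_{j=0}^r|e^{i\omega}-e^{i\omega_j}|^{\gamma_j}$, with distinct frequencies, $\omega_0=0$ and all $\gamma_j>-1$. Put $\gamma_\star=\max\{0,\gamma_0,\dots,\gamma_r\}$. The minimax rate is*
$$T^{-(1+\gamma_\star)/(2+\gamma_\star)}+T^{-(1+\gamma_0)}.$$

**Corollary 4.2** (Polynomial linear filters). *For the covariance of (1) with any $a>1/2$, the minimax rate is $T^{-\min\{1/2,\,2a-1\}}$.*

This covers every $a$ for which (1) has finite variance. The decomposition of Anonymous (2026) ends at $a=3/2$ and the long-run variance becomes infinite at $a=1$, but the rate $T^{-1/2}$ persists down to $a=3/4$. Appendix D proves the three corollaries.

## 5 MOMENTUM AND THE ZERO FREQUENCY

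Consider SGDM in the stepsize region of Anonymous (2026):
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\quad X_{t+1}=X_t-\alpha m_t,\quad X_1=m_0=0,\quad0\le\beta<1,\quad0<\alpha\le\frac{1-\beta}{8L}.\tag{7}$$
On a quadratic, this recursion passes all noise frequencies below order $L\alpha$ to the gradient. Narrowing that band slows descent in the same proportion.

**Proposition 5.1** (Momentum pays the product). *Let $f$ be any spectral density, $\epsilon^2\le L\Delta/32$ and $T\le L\Delta B_0(4\epsilon)/(104\epsilon^2)$. For every $\alpha,\beta$ in (7), there are an admissible objective and Gaussian noise with density $f$ such that*
$$\Pr\Big\{\min_{t\le T+1}\|\nabla F(X_t)\|>\epsilon\Big\}\ge3/4.$$

The bound applies even if the best iterate is selected for free. Appendix E gives the proof, and Table 2 shows the resulting gaps.

Table 2: Squared-gradient rates at fixed confidence.

| Noise | SGDM is no faster than | Minimax rate |
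|---|---|---|
| Filter (1), $1/2<a<3/4$ | $T^{-(2a-1)/(2a)}$ | $T^{-(2a-1)}$ |
| Filter (1), $3/4\le a<1$ | $T^{-(2a-1)/(2a)}$ | $T^{-1/2}$ |
| $\zeta_t+\zeta_{t-1}$ | $T^{-1/2}$ | $T^{-3/4}$ |
| $\sum_{j=0}^k\binom kj\zeta_{t-j}$ | $T^{-1/2}$ | $T^{-(2k+1)/(2k+2)}$ |

## 6 DISCUSSION

An optimizer chooses its query points, and so chooses the frequency at which a new gradient appears in its observations. Only a constant offset must be estimated at frequency zero. This is why the long-run variance governs momentum but enters the minimax complexity only through an additive term.

The results concern a returned point, gradient-only feedback, a known covariance and unrestricted dimension. They do not bound the average gradient over all queries, since many queries revisit the reference point. We have not determined whether the logarithm in (3) is necessary for irregular covariances. Attaining (6) without knowing the spectrum also remains open.

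## A SCHEDULED LEAST SQUARES AND NORMALIZED DESCENT

### A.1 Descent with inexact gradients

Let $h=\epsilon/(8L)$, $x_1=0$ and $x_{k+1}=x_k-h\hat g_k/\|\hat g_k\|$ for $k\le n$, with no move if $\hat g_k=0$. Return $x_K$, where $K$ is uniform among the $\lceil n/2\rceil$ indices with the smallest $\|\hat g_k\|$.

**Lemma A.1.** *Let $n\ge128L\Delta/\epsilon^2$ and $p\ge2$. If $E_k=\|\hat g_k-\nabla F(x_k)\|$ satisfies $\|E_k\|_p\le\epsilon\delta^{1/p}/10$ for all $k\le n$, then $\Pr\{\|\nabla F(x_K)\|>\epsilon\}\le\delta$.*

*Proof.* Smoothness gives $F(x_{k+1})\le F(x_k)-h\|\hat g_k\|+hE_k+Lh^2/2$. With $\bar E=n^{-1}\sum E_k$, summation yields
$$\frac1n\sum_k\|\hat g_k\|\le\frac{\Delta}{hn}+\frac{Lh}2+\bar E\le\frac\epsilon8+\bar E.$$
If $\bar E\le\epsilon/8$, at least half the indices have $\|\hat g_k\|\le\epsilon/2$, so $\|\hat g_K\|\le\epsilon/2$. By Minkowski's and Markov's inequalities, the failure probability is at most
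$$\Pr\{\bar E>\epsilon/8\}+\frac2n\sum_k\Pr\{E_k>\epsilon/2\}\le(0.8^p+2\cdot0.2^p)\delta\le\delta.\qquad∎$$

### A.2 Proof of Theorem 2.1

We construct a deterministic schedule from $\Gamma$ alone. It assigns a label to each time, and label $j$ means that $x_j$ is queried. A schedule on $[1,t]$ using $r$ labels has an incidence matrix $S\in\{0,1\}^{t\times r}$ and a positive definite information matrix $V=S^\top\Gamma_t^{-1}S$. For deterministic weights $v$, pathwise,
$$\sum_uv_ug_u=\sum_j(S^\top v)_j\nabla F(x_j)+\sum_uv_u\xi_u.\tag{8}$$
We use the Gauss–Markov identity
$$\min\{\|v\|_\Gamma^2:S^\top v=b\}=b^\top V^{-1}b.\tag{9}$$
Appending rows to $S$ can only increase $V$ in the semidefinite order. Indeed, $\Gamma_t^{-1}=W_t^\top W_t$, where the $W_t$ are the leading blocks of one lower triangular matrix $W$, the inverse Cholesky factor. Vectors are padded with zeros as needed.

**Calibration.** Give label 1 to $[1,N(\eta)]$. There are weights $v^{(1)}$ with $S^\top v^{(1)}=e_1$ and $\|v^{(1)}\|_\Gamma\le\eta$. In particular, $V\ge\eta^{-2}$.

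Enlarging an interval preserves quietness and local quietness, after rescaling the weights. We may therefore assume that the given intervals are consecutive and begin just after $N(\eta)$.

Suppose the schedule covers $[1,s]$ with $r<n$ labels. Let $I=(s,t]$ be the next interval, with weights $c$ as in (2). After a change of sign, $c^+=\sum_{u\in I}\max\{c_u,0\}\ge1/2$. Let $S'$ extend $S$ by giving label 1 to all of $I$, and put $b=S'^\top c$.

**Case 1: $b^\top V^{-1}b>4\eta^2$.** Adopt $S'$. Its information matrix satisfies $V'\succeq V$, and (9) gives $b^\top V'^{-1}b\le\eta^2$. Thus $V^{-1/2}V'V^{-1/2}$ has all eigenvalues at least one, and one eigenvalue at least four. Hence $\det V'\ge4\det V$.

**Case 2: $b^\top V^{-1}b\le4\eta^2$.** By (9), some $v\in\mathbb R^s$ has $S^\top v=b$ and $\|v\|_\Gamma\le2\eta$. Give label $r+1$ to the times $u\in I$ with $c_u>0$, and label 1 to the rest of $I$. The new matrix $S''$ satisfies $S''^\top c=b+c^+(e_{r+1}-e_1)$. Therefore
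$$v^{(r+1)}=v^{(1)}+\frac{c-v}{c^+}\qquad\text{satisfies}\qquad S''^\top v^{(r+1)}=e_{r+1},\quad\|v^{(r+1)}\|_\Gamma\le7\eta.$$
The leading $r\times r$ block of the new information matrix $V''$ dominates $V$. By (9), the last diagonal entry of $V''^{-1}$ is at most $49\eta^2$. Cramer's rule gives $\det V''\ge\det V/(49\eta^2)$.

**Counting intervals.** We use a determinant argument like the one for rarely switching linear bandits (Abbasi-Yadkori et al., 2011). After $m$ occurrences of Case 1, with $r\le n$ labels,
$$4^m(49\eta^2)^{-r}\le\det V\le\Big(\frac{\operatorname{tr}V}r\Big)^r\le\Big(\frac T{r\lambda_T}\Big)^r.$$
Since $r\mapsto r\log(1+A/r)$ is increasing for $A>0$, it follows that $m\le n\log(1+49\eta^2T/(n\lambda_T))$. If the intervals ran out with $r<n$, then $Q_T(\eta)=m+r$ would contradict the hypothesis of (3).

For locally quiet intervals, $b=(\sum_{u\in I}c_u)e_1$. Then $b^\top V^{-1}b\le\eta^2$, so Case 1 never occurs.

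Finally, set $\hat g_k=\sum_uv^{(k)}_ug_u$. This is available before label $k+1$ is first used, so the algorithm is well defined. By (8), $\|E_k\|_2\le7\eta=\epsilon\sqrt\delta/10$, however $x_k$ depends on the noise. Lemma A.1 completes the proof. ∎

## B A LOWER BOUND FOR EVERY COVARIANCE

Chains of hidden directions and soft projections come from Carmon et al. (2020) and Arjevani et al. (2023). We add one shared block $z$ that must align with a new hidden direction before each link opens. This block occupies a third of the coordinates, so it receives a third of isotropic noise for every chain length.

### B.1 The objective

Fix $n\ge1$, let $m=nm'$ for a large integer $m'$, and put $d=3m$. Write $X=(x_0,x_1,\dots,x_n,z)$, with $x_0,z\in\mathbb R^m$ and $x_1,\dots,x_n\in\mathbb R^{m'}$. Choose a unit vector $w_i$ in the space of each $x_i$. Choose unit vectors $u_1,\dots,u_n\in\mathbb R^m$, forming the columns of a matrix $U$.

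Let $\Pi(x)=x/\sqrt{1+\|x\|^2}$ in any dimension, and let $\Psi(s)=(4s-1)_+^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$. Define
$$s_i=\langle\Pi(x_i),w_i\rangle\quad(0\le i\le n),$$
$$y_i=\langle\Pi(z),u_i\rangle,\qquad b_i=\chi(s_{i-1})\{1-\chi(s_i)\}\quad(1\le i\le n),\qquad\bar b=\Pi(b).$$
The objective is
$$F(X)=\frac\theta2\|X\|^2-\langle x_0,w_0\rangle-H(s)-\kappa G(s,y),\tag{10}$$
$$H(s)=\sum_{i=1}^n\Psi(s_i)(2+s_{i-1}),\qquad G(s,y)=\sum_{i=1}^n\bar b_i\{y_i+\Psi(y_i)(2+s_i)\}.$$
Here $\theta=\kappa/72$, and $\kappa\in(0,1/4]$ is a universal constant fixed below.

**Lemma B.1** (Regularity). *If $\|U\|_{\rm op}\le2$, then $|\partial G/\partial s_i|$ is bounded by a universal constant. Moreover, $\nabla F$ is $C_1$-Lipschitz and $F(0)-\inf F\le C_1n$, where $C_1$ depends only on $\kappa$.*

*Proof.* Call a map regular if its Jacobian is bounded and Lipschitz in operator norm, with universal constants. Regularity is preserved by composition, by acting on disjoint blocks, and by taking the inner product of two uniformly bounded regular maps. The map $\Pi$ is regular in every dimension.

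Thus $X\mapsto(s,y)$ is regular, with coordinates in $[-1,1]$ and $\|y\|\le2$. Splitting into even and odd indices shows that $s\mapsto b$ is regular. Hence $\bar b$ is regular, with norm at most one. The vector with entries $y_i+\Psi(y_i)(2+s_i)$ is regular on this range. Its norm is at most $28\|y\|\le56$, because $\Psi(y_i)\le9|y_i|$. So $G$ is regular and $|G|\le56$.

Each summand of $H$ is regular and involves two adjacent blocks. Another even–odd split shows that $H(s(X))$ has a universally Lipschitz gradient. Finally, $F(0)=0$ and $F\ge-1/(2\theta)-27n-56\kappa$. ∎

Fix $\kappa$ so small that $\kappa|\partial G/\partial s_i|\le1/2$ when $\|U\|_{\rm op}\le2$, and that $\kappa(1+\sup_s\|D_s\bar b\|_{\rm op})\le1$.

### B.2 Stationary points lie at the end of the chain

**Lemma B.2.** *Let $q(x)=\langle\Pi(x),w\rangle$ with $\|w\|=1$. If $A\ge36\theta$ and $\|\theta x-A\nabla q(x)\|\le\theta$, then $q(x)>3/4$.*

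*Proof.* Put $R=\sqrt{1+\|x\|^2}$, so that $\nabla q=(w-q\Pi(x))/R$. Inner products with $w$ and $\Pi(x)$ give
$$\frac{A(1-q^2)}R\le\theta(1+qR),\qquad\theta\Big(R-\frac1R\Big)\le\theta+\frac{Aq}{R^3}.$$
If $q\le0$, the second inequality gives $R<2$. Since $1-q^2\ge R^{-2}$, the first gives $A<8\theta$, a contradiction. If $0<q\le3/4$, the first gives $A\le4\theta R^2$, so $R\ge3$. The second then gives $R-4/R\le1$, again a contradiction. ∎

**Lemma B.3.** *If $\|U\|_{\rm op}\le2$ and $\|\nabla F(X)\|\le\theta$, then $s_n>3/4$.*

*Proof.* Put $A_i=\partial(H+\kappa G)/\partial s_i$. All partial derivatives of $H$ are nonnegative.

For the first block, $\nabla_{x_0}F=\theta x_0-w_0-A_0\nabla s_0$ with $-1/2\le A_0\le10$. The inner product with $w_0$ gives $\langle x_0,w_0\rangle\ge1/(2\theta)-1\ge1/(3\theta)$. Hence $\|\nabla s_0\|\le3\theta$ and $\|\theta x_0-w_0\|\le31\theta$. As $\theta\le1/288$,
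$$s_0\ge\frac{1-31\theta}{1+32\theta}>\frac34.$$

For $i\ge1$, $\nabla_{x_i}F=\theta x_i-A_i\nabla s_i$. Suppose $s_i\ge1/2$, or $i<n$ and $s_{i+1}\ge1/2$. Then $\partial H/\partial s_i\ge1$, so $A_i\ge1/2$ and Lemma B.2 gives $s_i>3/4$.

Suppose now that $s_n\le3/4$. By the preceding paragraphs, some $k\in\{1,\dots,n\}$ has $s_i>3/4$ for $i<k$ and $s_i<1/2$ for $i\ge k$. Near $X$ we then have $b=e_k$ and
$$G=\{y_k+\Psi(y_k)(2+s_k)\}/\sqrt2.$$
Thus $\nabla_zF=\theta z-A\nabla y_k$ with $A\ge\kappa/\sqrt2\ge36\theta$, and Lemma B.2 gives $y_k>3/4$. Consequently $A_k\ge\kappa\Psi(y_k)/\sqrt2\ge36\theta$. Lemma B.2 now gives $s_k>3/4$, a contradiction. ∎

### B.3 One link per quiet interval

**Lemma B.4.** *Suppose $Q_T(18)\le n$. Let the noise have independent Gaussian coordinate processes, each with covariance $\Gamma/d$. For sufficiently large $m'$ and every algorithm, some choice of hidden vectors with $\|U\|_{\rm op}\le2$ gives $\Pr\{\|\nabla F(X_{T+1})\|>\theta\}\ge3/4$.*

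*Proof.* Draw all hidden vectors independently and uniformly from their spheres. For a uniform unit vector $u\in\mathbb R^\ell$ and a fixed $v$ with $\|v\|\le1$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\Pr\{\langle u,v\rangle\ge1/4\}\le e^{-\ell/32}.\tag{11}$$

**Stages.** Treat the output as query $T+1$. Let $t_{-1}=0$ and $t_0=\min\{N(18),T+1\}$. For $k\ge1$, while $t_{k-1}\le T$, let $t_k$ be the first $t\le T$ for which $(t_{k-1},t]$ is 18-quiet, or $T+1$ if there is none. Stage $k$ is $(t_{k-1},t_k]$. The last stage has index at most $Q_T(18)\le n$.

**A surrogate oracle.** Define the open sets
$$\mathcal R_0=\{s_i<1/4\text{ for all }i\},\qquad\mathcal R_k=\{y_k<1/4,\ s_i<1/4\text{ for all }i\ge k\}\quad(k\ge1).$$
Put $F_0^\circ=\theta\|X\|^2/2$ and $F_0=F_0^\circ-\langle x_0,w_0\rangle$. For $k\ge1$, obtain $F_k$ from (10) by replacing $\Psi(y_k)$ and all $s_i$ with $i\ge k$ by zero. Then $F=F_k$ on $\mathcal R_k$ for every $k\ge0$.

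For $k\ge1$, the modified vector $\bar b^{(k)}$ vanishes beyond coordinate $k$. Hence
$$F_k=F_k^\circ-\kappa\bar b^{(k)}_ky_k,$$
where $F_k^\circ$ and $\bar b^{(k)}$ involve only hidden vectors with index below $k$. The choice of $\kappa$ gives $\|\nabla(F_k-F_k^\circ)\|\le1$ everywhere.

The surrogate oracle answers with $\nabla F_k(X_t)+\xi_t$ during stage $k$. We show that, as $m'\to\infty$, with probability tending to one every surrogate query in each stage $k$ lies in $\mathcal R_k$.

Queries through stage $k$ are independent of $w_i$ for $i\ge\max\{k,1\}$. By (11), all the corresponding constraints $s_i<1/4$ hold except with total probability $n(T+1)e^{-m'/32}$. It remains to bound the event $\mathcal E_k$ that a query in stage $k$ has $y_k\ge1/4$, or has $s_0\ge1/4$ when $k=0$.

**The signal within a stage.** Put $e=t_k-1$ and $I=(t_{k-1},e]$. Queries in stage $k$ use only responses up to time $e$. Define $\mu_t=\nabla(F_k-F_k^\circ)(X_t)$ on $I$, and $\mu_t=0$ earlier. With $W$ from Appendix A.2, set $\nu_t=\sum_{s\le t}W_{ts}\mu_s$. We claim that, on every path,
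$$\sum_{t\le e}\|\nu_t\|^2\le\frac\pi2\,18^{-2}.\tag{12}$$
This is trivial if $I$ is empty. For $k=0$, the signal is a constant unit vector. The left side then equals $\max_c(\sum c_u)^2/\|c\|_\Gamma^2$ over $c\in\mathbb R^e\setminus\{0\}$, which is at most $18^{-2}$ because $e<N(18)$.

For $k\ge1$, the interval $I$ is not quiet. Every real $v\in[-1,1]^e$ supported on $I$ therefore satisfies
$$\|W_ev\|=\max_{c\ne0}\frac{\langle c,v\rangle}{\|c\|_\Gamma}\le\frac1{18}.$$
We pass to vector signals by the argument for the little Grothendieck inequality (see Pisier, 2012). Let $Z$ be an auxiliary standard Gaussian vector, and put $v_t=\|\mu_t\|\operatorname{sgn}\langle Z,\mu_t\rangle$. Then $\mu_t=\sqrt{\pi/2}\,\mathbb E_Z[Zv_t]$. Bessel's inequality gives $\|\nu_t\|^2\le(\pi/2)\mathbb E_Z(W_ev)_t^2$, and summation proves (12).

**Change of measure.** Let $\Pr_\circ$ denote the experiment in which stage $k$ uses $F_k^\circ$ and earlier stages are unchanged. Its queries through stage $k$ are independent of $u_k$, or of $w_0$ when $k=0$. By (11), $\Pr_\circ(\mathcal E_k)\le(T+1)e^{-m/32}$.

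Condition on the hidden vectors and the seed. Subtract from each response the gradient that the $\Pr_\circ$ oracle would use, and apply $W_e$. This is a causal, invertible transformation of the responses. The resulting vectors $Y_t$ are iid $\mathcal N(0,\mathrm{Id}/d)$ under $\Pr_\circ$. Under the surrogate law they have the additional predictable drift $\nu_t$. The likelihood ratio through time $e$ is
$$\mathcal L=\exp\Big\{d\sum_t\langle\nu_t,Y_t\rangle-\frac d2\sum_t\|\nu_t\|^2\Big\}.$$
By successive conditioning, $\mathcal L^2\exp\{-d\sum\|\nu_t\|^2\}$ has mean one under $\Pr_\circ$. Since $d=3m$, (12) gives $\mathbb E_\circ\mathcal L^2\le e^{m/64}$. By Cauchy–Schwarz,
$$\Pr(\mathcal E_k)\le\sqrt{T+1}\,e^{-m/128}.$$

**Conclusion.** When all surrogate queries lie in their sets $\mathcal R_k$, induction shows that the true and surrogate runs coincide. The output then has $s_n<1/4$. Also $U^\top U\to\mathrm{Id}$ in probability. For large $m'$, uniformly over algorithms, both $s_n<1/4$ and $\|U\|_{\rm op}\le2$ hold with probability at least $3/4$. Fix the hidden vectors by averaging, and apply Lemma B.3. ∎

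### B.4 Proof of Theorem 2.2

Set $c_0=\theta^2/C_1^2$, $C_0=18\sqrt2/\theta$ and $n=\lfloor c_0L\Delta/\epsilon^2\rfloor\ge1$. The function
$$\widetilde F(X)=\frac{C_1\epsilon^2}{L\theta^2}\,F\Big(\frac{L\theta}{C_1\epsilon}X\Big)$$
has an $L$-Lipschitz gradient and initial gap at most $\Delta$. Its gradient is $\epsilon/\theta$ times that of $F$ at the rescaled point.

Let $\xi^\circ$ be the Gaussian process of Lemma B.4. Let $\iota$ be an independent Bernoulli variable with mean $2\delta$, and put $\xi_t=\iota\xi_t^\circ/\sqrt{2\delta}$. This noise is centered with covariance $\Gamma$, and it is Gaussian for $\delta=1/2$.

On $\{\iota=1\}$, the rescaled oracle for $F$ has covariance $\theta^2\Gamma/(2\delta\epsilon^2)$. Its count at level 18 equals the count $Q_T(C_0\epsilon\sqrt\delta)$ for $\Gamma$, which is at most $n$. Lemma B.4 gives failure probability at least $2\delta\cdot3/4>\delta$. ∎

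## C QUIET INTERVALS UNDER THE MUCKENHOUPT CONDITION

We record two direct consequences of Theorems 2.1 and 2.2, the second for $\epsilon^2\le c_0L\Delta$. If every interval of length $B$ is locally $(\epsilon\sqrt\delta/70)$-quiet, then
$$T^\star\le N(\epsilon\sqrt\delta/70)+\lceil128L\Delta/\epsilon^2\rceil B.\tag{13}$$
If every $(C_0\epsilon\sqrt\delta)$-quiet interval has length at least $B$, then
$$T^\star\ge N(C_0\epsilon\sqrt\delta)+\lfloor c_0L\Delta/\epsilon^2\rfloor B.\tag{14}$$
In this appendix, $\lesssim$ and $\gtrsim$ hide constants depending only on $M$. The estimates for $N$ are classical in substance (Adenstedt, 1974; Mastroianni & Totik, 2000), and we include proofs.

### C.1 Doubling and the outer function

Let $\phi=\log f$. Since $u_+\le e^u$, condition (5) gives $\langle|\phi-\langle\phi\rangle_J|\rangle_J\le2M$. If $J'\subset J$ and $|J|\le2|J'|$, it follows that $|\langle\phi\rangle_J-\langle\phi\rangle_{J'}|\le4M$. By (5) and Jensen's inequality, $\langle f\rangle_J\le Me^{4M}\langle f\rangle_{J'}$. Iteration gives an exponent $D=D(M)$ such that
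$$\int_Jf\lesssim(|J|/|J'|)^D\int_{J'}f\qquad\text{for all arcs }J'\subset J.\tag{15}$$
In particular, an end quarter of an arc carries a fixed fraction of its mass. So $P(\omega,2B)\le(1-c_M)P(\omega,B)$ for some $c_M>0$. Hence, uniformly in $\omega$ and $\eta$,
$$B_\omega(\eta)\le B_\omega(\eta/2)\lesssim B_\omega(\eta).\tag{16}$$

Since $f$ and $\phi$ are integrable, there is an outer function $O\in H^2$ with $|O|^2=f$ almost everywhere on the circle. Inside the disc, $\log|O|^2$ is the Poisson integral of $\phi$ (Duren, 1970, Chapter 2).

Fix $B$ and put $r=1-1/(2B)$, so that $r^B\ge1/2$. Let $J_j$ be the arc centered at $\omega$ of length $2\pi\min\{2^j/B,1\}$. At radius $r$ and angle $u\in[-\pi,\pi]$, the Poisson kernel is at most a constant times $B/(1+B|u|)^2$. Therefore
$$\big|\log|O(re^{i\omega})|^2-\langle\phi\rangle_{J_0}\big|\lesssim\sum_{j\ge0}2^{-j}\big\langle|\phi-\langle\phi\rangle_{J_0}|\big\rangle_{J_j}\le\sum_{j\ge0}2^{-j}(2+4j)M.$$
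Together with (5), this gives
$$|O(re^{i\omega})|^2\gtrsim\langle f\rangle_{J_0}=BP(\omega,B).\tag{17}$$

### C.2 Proof of Theorem 3.1

Fix an integer $q\ge(D+1)/2$ and let
$$K(z)=\Big(\frac1B\sum_{j=0}^{B-1}z^j\Big)^q=\sum_{j=0}^{qB-1}k_jz^j.$$
The coefficients are nonnegative and sum to one. For $1/2\le\varrho\le1$ and $|u|\le\pi$, we have $|K(\varrho e^{iu})|\lesssim(1+B|u|)^{-q}$.

**Constructing weights.** Let $c'$ and $c''$ be the real and imaginary parts of $(k_je^{-ij\omega})_j$. By (15),
$$\|c'\|_\Gamma^2+\|c''\|_\Gamma^2=\frac1{2\pi}\int|K(e^{i(u-\omega)})|^2f(u)\,du\lesssim\sum_{j\ge0}2^{(D-2q)j}P(\omega,B)\lesssim P(\omega,B).$$
One of $c',c''$ has $\ell_1$ norm at least $1/2$. Normalize it, choose the best $\omega$, and use (16). This shows that all intervals of some length $\lesssim B_\star(\eta)$ are locally $\eta$-quiet. At $\omega=0$ the weights sum to one, so $N(\eta)\lesssim B_0(\eta)$.

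**Quiet intervals cannot be shorter.** For $c\in\mathbb R^t$, let $p_c(z)=\sum_{j=0}^{t-1}c_{t-j}z^j$. Then $\|c\|_\Gamma=\|p_cO\|_{H^2}$. Suppose the last $B$ weights have $\ell_1$ norm one. The $H^2$ norm dominates the quadratic mean on $|z|=r$, so (17) and Cauchy–Schwarz give
$$\|c\|_\Gamma^2\ge\min_{|z|=r}|O(z)|^2\sum_{j<B}c_{t-j}^2r^{2j}\ge\frac1{4B}\min_{|z|=r}|O(z)|^2\gtrsim\min_\omega P(\omega,B).$$
By (16), every $\eta$-quiet interval has length $\gtrsim B_\star(\eta)$.

**Calibration cannot be faster.** Let $c\in\mathbb R^B$ have $p_c(1)=1$. On $|z|=r$, the point-evaluation bound in $H^2$ gives $|p_c(z)O(z)|^2\le\|c\|_\Gamma^2/(1-r^2)\le2B\|c\|_\Gamma^2$. By (17) and (15), for $|\omega|\le\pi$,
$$|p_c(re^{i\omega})|^2\lesssim\frac{\|c\|_\Gamma^2}{P(\omega,B)}\lesssim(1+B|\omega|)^D\frac{\|c\|_\Gamma^2}{P(0,B)}.$$
The polynomial $p_cK$ has degree at most $(q+1)B$. The maximum principle on $|z|\ge r$, applied to $z^{-(q+1)B}p_c(z)K(z)$, yields
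$$1=|p_c(1)K(1)|^2\le4^{q+1}\max_{|z|=r}|p_cK|^2\lesssim\frac{\|c\|_\Gamma^2}{P(0,B)}.$$
By (16), $N(\eta)\gtrsim B_0(\eta)$.

Substitute these estimates into (13) and (14), and absorb constant factors in $\eta$ using (16). This proves (6). ∎

## D THE SPECTRAL MINIMUM AND POWER LAWS

*Proof of Corollary 3.2.* Weights satisfying (2) on an interval of length $B$ obey $\|c\|_\Gamma^2\ge f_{\min}\sum c_u^2\ge f_{\min}/B$. So $B\ge f_{\min}/\eta^2$, and (14) gives the lower bound.

For the upper bound, fix $v>f_{\min}$ and a Lebesgue point $\omega$ with $f(\omega)<v$. The Fejér means of $f$ converge there. For all large $B$, the real and imaginary parts of $(e^{-ij\omega}/B)_{0\le j<B}$ therefore have total squared $\Gamma$-norm at most $v/B$. One of them has $\ell_1$ norm at least $1/2$. For small $\eta$, intervals of length $\lceil4v/\eta^2\rceil$ are thus locally $\eta$-quiet. Apply (13), use $N(\eta)=o(\eta^{-4})$, and let $v\downarrow f_{\min}$. ∎

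*Proof of Corollary 4.1.* For $\gamma>-1$, the arithmetic and geometric means of $|u|^\gamma$ on an interval $J$ are both comparable to $(|J|+\operatorname{dist}(0,J))^\gamma$. On a short arc, all but at most one factor of $f$ are comparable to one. On long arcs, both means of $f$ are comparable to one. Hence (5) holds, with
$$P(0,B)\asymp B^{-1-\gamma_0},\qquad\min_\omega P(\omega,B)\asymp B^{-1-\gamma_\star}.$$
Theorem 3.1 gives $T^\star\asymp\epsilon^{-2/(1+\gamma_0)}+\epsilon^{-2-2/(1+\gamma_\star)}$. Solve for $\epsilon^2$. ∎

*Proof of Corollary 4.2.* Let $c_a^{-1}=\int_0^\infty u^{a-1}e^{-u}du$, so that $(j+1)^{-a}=c_a\int_0^\infty u^{a-1}e^{-(j+1)u}du$. Summing inside the disc and taking radial limits gives $f=|\Phi|^2$, where
$$\Phi(\omega)=c_a\int_0^\infty\frac{u^{a-1}}{e^u-e^{i\omega}}\,du,\qquad0<|\omega|\le\pi.$$
The real part of $(e^u-e^{i\omega})^{-1}$ is at least $e^{-u}/2$, so $f\ge1/4$. For $|\omega|\le u\le2|\omega|$, it is at least a constant times $1/|\omega|$. Its modulus is at most a constant times $e^{-u/2}/(u+|\omega|)$.

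For $1/2<a<1$, these bounds give $f\asymp|\omega|^{2a-2}$. Corollary 4.1 applies with $\gamma_0=2a-2$ and $\gamma_\star=0$.

For $a\ge1$, they give $f=O(\log^2(2\pi/|\omega|))=O(|\omega|^{-1/4})$. The mean of $t$ observations then has variance $O(t^{-3/4})$, so $N(\eta)=O(\eta^{-8/3})$. Corollary 3.2 gives the rate $T^{-1/2}$. ∎

## E THE LOWER BOUND FOR MOMENTUM

*Proof of Proposition 5.1.* Take $F(y,z)=\varphi(y)+L\|z\|^2/2$ on $\mathbb R\times\mathbb R^m$. Let $\varphi'=-2\epsilon$ up to $\Delta/(4\epsilon)$, after which it rises with slope $L$ to zero and stays there. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$. Put the noise in $z$, with independent Gaussian coordinates of covariance $\Gamma/m$.

Write $\bar\alpha=L\alpha$ and $o=1-\beta$. The coordinate $y$ moves by at most $2\epsilon\alpha$ per step. Hence
$$\|\nabla F(X_{t+1})\|\ge2\epsilon\qquad\text{for }0\le t\le t_\star:=\frac{L\Delta}{8\bar\alpha\epsilon^2},$$
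and $t_\star\ge4/\bar\alpha$. Let $B=\lceil4\pi/\bar\alpha\rceil\le13/\bar\alpha$. If $B\ge B_0(4\epsilon)$, then $T\le t_\star$ and the proof is complete. Otherwise $P(0,B)>16\epsilon^2$.

As in Anonymous (2026, Appendix B), the quadratic response is $Lz_{t+1}=-\sum_{j=0}^{t-1}k_j\xi_{t-j}$, where
$$\sum_{j\ge0}k_jw^j=\frac{\bar\alpha o}{1-(1+\beta-\bar\alpha o)w+\beta w^2}.$$
The discriminant $o\{o-2\bar\alpha(1+\beta)+\bar\alpha^2o\}$ is positive under (7), and both characteristic roots lie in $[0,1)$. Thus $k_j\ge0$. Evaluating and differentiating at $w=1$ gives $\sum k_j=1$ and $\sum jk_j=1/\bar\alpha-1$.

For $t\ge4/\bar\alpha$ and $|\omega|\le\bar\alpha/4$, it follows that
$$\Big|\sum_{j<t}k_je^{ij\omega}\Big|\ge1-\frac1{\bar\alpha t}-\frac{|\omega|}{\bar\alpha}\ge\frac12.$$
Consequently $\mathbb E\|Lz_{t+1}\|^2\ge P(0,B)/4>4\epsilon^2$ for every $t>t_\star$. Each $\|Lz_{t+1}\|^2$ is distributed as its mean times $\chi_m^2/m$. For sufficiently large $m$, a union bound over $t\le T$ completes the proof. ∎
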